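\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\normalfont(\roman*)},itemsep=0pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Vs}{\ensuremath{(\mathrm{V}^*)}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\leq}{\leqslant}
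\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Weak Compactness and Lower Bounds on the Haraux Function
for Uniformly Continuous Monotone Operators\\
on $C(K)$ and Related Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Haraux function of a maximally monotone operator dominates half
the squared distance to the graph when the space is reflexive and,
more generally, when the operator is of type (NI). We prove that, on
a large class of nonreflexive spaces, type (NI) follows from uniform
continuity. Suppose that the dual of a Banach space $\XX$ has
Pe{\l}czy\'nski's property \Vs, as is the case when $\XX$ is $c_0$,
$C(K)$, $L^\infty$, $H^\infty$, or a $C^*$-algebra. Then every
monotone operator from $\XX$ to $\XX^*$ which is everywhere defined
and uniformly continuous on bounded sets maps bounded sets to
relatively weakly compact sets. It is therefore of type (NI) and
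obeys the lower bound. On a Banach lattice, the bound holds for all
such operators if and only if there is no complemented copy of
$\ell^1$. On a space of nontrivial type, it holds for all of them if
and only if the space is reflexive. Mere continuity is insufficient
on every separable nonreflexive space. Under the same assumptions on
the dual and on the operator, we give applications to monotone
inclusions, variational inequalities, and minimax problems.
\end{abstract}

\section{Introduction}
\label{sec:1}

In this paper, $\XX$ is a real Banach space which is not assumed to
be reflexive, and $\XX^*$ is its dual. The remaining notation is
gathered in Section~\ref{sec:2}.

Given $A\colon\XX\to 2^{\XX^*}$, $(x,u^*)\in\XX\times\XX^*$, and
$\gamma>0$, the \emph{Haraux function} of $A$ and the weighted
distance to the graph of $A$ are
\begin{align}
H_A(x,u^*)&=\sup_{(y,y^*)\in\gra A}\pair{x-y}{y^*-u^*},
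\label{e:H}\\
d_{\gra A,\gamma}(x,u^*)&=\inf_{(y,y^*)\in\gra A}
\sqrt{\|x-y\|^2/\gamma+\gamma\|u^*-y^*\|^2}.
\label{e:d}
\end{align}
If $A$ is maximally monotone, the zeros of $H_A$ are the points of
$\gra A$. For $H_A$ to serve as a measure of error, a small value
must also place $(x,u^*)$ near $\gra A$. Combettes and Mayrand
\cite[Theorem~3.6]{CM} proved that, if $\XX$ is reflexive, then
\begin{equation}
\label{e:bound}
(\forall\gamma>0)\quad H_A\geq\frac12\,d_{\gra A,\gamma}^2,
\end{equation}
which improves the constant in a theorem of Voisei and Z\u{a}linescu
\cite{VZ}; see \cite{BM,Car} for related estimates. They raised the
question of what survives in nonreflexive spaces for operators of
\emph{type (NI)}, i.e., those which satisfy
\begin{equation}
\label{e:NI}
(\forall u^*\in\XX^*)(\forall x^{**}\in\XX^{**})\quad
\inf_{(y,y^*)\in\gra A}\pair{y^*-u^*}{y-x^{**}}\leq 0.
\end{equation}
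Yang has since supplied the answer for \eqref{e:bound}.

\begin{proposition}[{\cite[Theorem~3.1]{Yang}}]
\label{p:yang}
Let $A\colon\XX\to 2^{\XX^*}$ be maximally monotone and of type (NI).
Then \eqref{e:bound} holds.
\end{proposition}

The difficulty thus moves to deciding which operators are of type
(NI). Subdifferentials of proper lower semicontinuous convex
functions are \cite{Gos71}. In general, however, \eqref{e:NI} is a
condition on the bidual that is hard to test, and it can fail on
spaces as simple as $\ell^1$ \cite{Gos72} and $c_0$ \cite{BBWY,BS}.
The recent counterexamples to Rockafellar's sum conjecture
\cite{Bot,Yang2} show how much of the reflexive theory can be lost.
For linear operators, the question was analyzed by Bauschke and
Borwein.

\begin{proposition}[{\cite{BB95,BB99}}]
\label{p:BB}
The following hold:
\begin{enumerate}
\item
\label{p:BBi}
Every weakly compact linear monotone operator from $\XX$ to $\XX^*$
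is of type (NI).
\item
\label{p:BBii}
Suppose that $\XX$ is a Banach lattice. Then all the bounded linear
monotone operators from $\XX$ to $\XX^*$ are of type (NI) if and only
if $\XX$ contains no complemented copy of $\ell^1$.
\end{enumerate}
\end{proposition}

Our aim is to obtain a nonlinear theory of this kind, and hence to
establish \eqref{e:bound} without assuming \eqref{e:NI}. We work with
the class
\begin{equation}
\label{e:M}
\MM(\XX)=\bigl\{W\colon\XX\to\XX^*\mid W\text{ is monotone and
uniformly continuous on bounded sets}\bigr\}.
\end{equation}
It contains the everywhere defined monotone operators which are
Lipschitzian or H\"olderian on bounded sets. Our main result is that,
\emph{if $\XX^*$ has Pe{\l}czy\'nski's property \Vs, then every
$W\in\MM(\XX)$ maps bounded sets to relatively weakly compact sets,
is of type (NI), and satisfies \eqref{e:bound}}
(Theorems~\ref{t:wc} and \ref{t:bound}). This covers $c_0$, $C(K)$,
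$L^\infty$, $H^\infty$, and all $C^*$-algebras. It is classical that
bounded linear operators from these spaces to their duals are weakly
compact. The theorem shows that, for operators which are uniformly
continuous on bounded sets, monotonicity can take the place of
linearity.

We also delimit this result. Proposition~\ref{p:BB}\ref{p:BBii}
remains true for the whole class $\MM(\XX)$, and its conditions are
equivalent to the validity of \eqref{e:bound} on that class
(Theorem~\ref{t:char}). Beyond lattices, the linear and nonlinear
theories differ: on the James space, \eqref{e:bound} holds for all
bounded linear monotone operators, but not for all members of
$\MM(\XX)$. Finally, on every separable nonreflexive space,
\eqref{e:bound} fails for a continuous monotone operator which is
bounded on bounded sets (Theorem~\ref{t:fail}).

The proof of weak compactness has three steps. A finite-dimensional
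symmetrization shows that $\pair{z}{Wz-W0}$ is asymptotically zero on
the tail of any copy of $c_0$. Monotonicity then makes $W-W0$ almost
additive on that tail, so that the linear theory of series becomes
applicable. A last use of monotonicity carries the resulting
information from the copy of $c_0$ to an entire ball of $\XX$.

Section~\ref{sec:3} contains the first two steps, and
Section~\ref{sec:4} the weak compactness theorem. The lower bounds
are deduced in Section~\ref{sec:5}. Counterexamples and
characterizations occupy Section~\ref{sec:6}, applications appear in
Section~\ref{sec:7}, and Section~\ref{sec:8} lists what is left open.

\section{Notation and background}
\label{sec:2}

We regard $\XX$ as a subspace of $\XX^{**}$. The closed ball with
center $0$ and radius $r$ in the space at hand is $B_r$, and
$(e_n)_{n\geq 1}$ are the unit vectors of a sequence space. A
\emph{copy} of a space is a subspace isomorphic to it. An operator
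$W\colon\XX\to\XX^*$ is \emph{monotone} if $\pair{x-y}{Wx-Wy}\geq 0$
for all $x$ and $y$ in $\XX$. Set
\begin{equation}
\omega_{W,r}(t)=\sup\bigl\{\|Wx-Wy\|\mid x\in B_r,\;y\in B_r,\;
\|x-y\|\leq t\bigr\}.
\end{equation}
If $W\in\MM(\XX)$, then $\omega_{W,r}(t)\to 0$ as $t\downarrow 0$.
Moreover, $W$ is bounded on bounded sets, as one sees by subdividing
segments, and it is maximally monotone since it is monotone,
continuous, and everywhere defined.

\begin{definition}[\cite{Pel}]
A bounded subset $C$ of a Banach space $\YY$ is a \emph{\Vs\ set} if
$\sup_{y\in C}|\pair{y}{Se_n}|\to 0$ for every bounded linear
operator $S\colon c_0\to\YY^*$. The space $\YY$ has \emph{property
\Vs} if each of its \Vs\ sets is relatively weakly compact.
\end{definition}

A sequence $(y_n)_{n\geq 1}$ \emph{has bounded subsums} if
$\sup_F\|\sum_{n\in F}y_n\|<+\infty$, where $F$ runs through the
finite sets of indices. We rely on the following classical facts.

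\begin{lemma}
\label{l:facts}
Let $\YY$ be a Banach space. Then the following hold:
\begin{enumerate}
\item
\label{l:fi}
{\em\cite{BP}} If $\YY$ contains no copy of $c_0$, every sequence in
$\YY$ with bounded subsums converges strongly to $0$.
\item
\label{l:fii}
{\em\cite{BP}} $\YY^*$ contains a copy of $c_0$ if and only if $\YY$
contains a complemented copy of $\ell^1$.
\item
\label{l:fiii}
{\em\cite{Pel}} If $\YY$ has property \Vs, it contains no copy of
$c_0$.
\item
\label{l:fiv}
{\em(Local reflexivity \cite{JRZ,LR})} Let $E\subset\YY^{**}$ and
$F\subset\YY^*$ be finite-dimensional subspaces. Then there is a
linear operator $T\colon E\to\YY$ such that $\|T\|\leq 2$, $Ty=y$ for
$y\in E\cap\YY$, and $\pair{Tz}{y^*}=\pair{y^*}{z}$ for $z\in E$ and
$y^*\in F$.
\end{enumerate}
\end{lemma}

\begin{example}
\label{ex:V}
In each of the following cases, $\XX^*$ has property \Vs\ (complex
spaces are viewed as real ones):
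\begin{enumerate}
\item
$\XX$ is reflexive.
\item
$\XX$ is an $\mathcal{L}_\infty$ space, for instance $c_0$,
$\ell^\infty$, $L^\infty(\mu)$, or $C(K)$ with $K$ compact Hausdorff.
Indeed, $\XX^*$ embeds in an $L^1$ space \cite{LR}, and closed
subspaces of $L^1$ spaces have property \Vs\ \cite{Pel}.
\item
$\XX$ has Pe{\l}czy\'nski's property (V) \cite{Pel}. This includes
$H^\infty$ \cite{Bou} and all $C^*$-algebras \cite{Pfi}.
\item
\label{ex:Viv}
$\XX$ is a Banach lattice with no complemented copy of $\ell^1$.
Indeed, the Banach lattice $\XX^*$ then contains no copy of $c_0$ by
Lemma~\ref{l:facts}\ref{l:fii}, and such lattices have property \Vs\
\cite{SS}.
\end{enumerate}
\end{example}

Weak compactness will be exploited through a standard approximation
property.

\begin{lemma}
\label{l:mackey}
Let $C\subset\XX$ be convex, let $x^{**}$ be in the weak$^*$ closure
of $C$ in $\XX^{**}$, let $D\subset\XX^*$ be relatively weakly
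compact, and let $\varepsilon>0$. Then there exists $x\in C$ such
that $|\pair{x^*}{x-x^{**}}|\leq\varepsilon$ for every $x^*\in D$.
\end{lemma}
\begin{proof}
By the Mackey--Arens theorem, $C$ has the same closure in the
weak$^*$ topology as in the topology of uniform convergence on the
absolutely convex weakly compact subsets of $\XX^*$. By Krein's
theorem, $D$ lies in such a subset.
\end{proof}

\section{Monotone operators along copies of $c_0$}
\label{sec:3}

We begin with a finite-dimensional estimate. It says that a monotone
operator from $\ell^\infty_m$ to $\ell^1_m$ with a given bound and a
given modulus of continuity cannot have a large diagonal when $m$ is
large.

\begin{lemma}
\label{l:stair}
Let $q\geq 1$ and $N\geq 1$ be integers, set $m=1+N+\cdots+N^q$, let
$\beta\geq 0$, let $\delta\geq 0$, and let $U\colon[0,2]^m\to\RR^m$
be monotone. Suppose that, for all $y$ and $y'$ in $[0,2]^m$,
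\begin{equation}
\label{e:hyp}
\|Uy\|_1\leq\beta\quad\text{and}\quad
\bigl[\,\|y-y'\|_\infty\leq 2/q\;\Rightarrow\;
\|Uy-Uy'\|_1\leq\delta\,\bigr].
\end{equation}
Then
\begin{equation}
\label{e:stair}
\frac1m\sum_{n=1}^m\pair{e_n}{Ue_n}\leq 4\delta+\frac{6\beta}{N}.
\end{equation}
\end{lemma}
\begin{proof}
Replace $U$ by the average of the operators $\pi^{-1}\circ U\circ\pi$
over all the coordinate permutations $\pi$. This preserves
monotonicity, \eqref{e:hyp}, and the left-hand side of
\eqref{e:stair}, which we call $a$. The new operator commutes with
permutations. Using transpositions, we obtain
\begin{equation}
\label{e:sym}
y_n=y_{n'}\quad\Rightarrow\quad(Uy)_n=(Uy)_{n'}.
\end{equation}
In particular, $Ue_1=(a,b,\ldots,b)$, where $(m-1)|b|\leq\beta$.

Partition $\{1,\ldots,m\}$ into sets $I_0=\{1\},I_1,\ldots,I_q$, where
$I_j$ has $N^j$ elements. Let $y$ be the staircase vector which equals
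$2(1-j/q)$ on $I_j$. Fix $i\in\{0,1\}$, let $J$ be the set of indices
$j\in\{0,\ldots,q-1\}$ with the parity of $i$, and let $y'$ be
obtained from $y$ by subtracting $2/q$ on $\bigcup_{j\in J}I_j$. For
$j\in J$, the vector $y'$ is constant on $I_j\cup I_{j+1}$, and so is
$Uy'$ by \eqref{e:sym}. Hence
\begin{equation}
\sum_{j\in J}\sum_{n\in I_j}|(Uy')_n|
=\frac1N\sum_{j\in J}\sum_{n\in I_{j+1}}|(Uy')_n|\leq\frac{\beta}{N}.
\end{equation}
Since $\|Uy-Uy'\|_1\leq\delta$, adding the estimates for $i=0$ and
$i=1$ gives $\sum_{n\notin I_q}|(Uy)_n|\leq 2\delta+2\beta/N$. Now
$y-e_1$ vanishes on $I_q$ and $\|y-e_1\|_\infty\leq 2$. Thus,
\begin{equation}
\label{e:up}
\pair{y-e_1}{Uy}\leq 4\delta+\frac{4\beta}{N}.
\end{equation}
On the other hand,
$\sum_{n\geq 2}y_n\leq 2\sum_{j=1}^{q-1}N^j\leq 2(m-1)/N$ and therefore
\begin{equation}
\label{e:low}
\pair{y-e_1}{Ue_1}=a+b\sum_{n\geq 2}y_n\geq a-\frac{2\beta}{N}.
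\end{equation}
Monotonicity gives $\pair{y-e_1}{Ue_1}\leq\pair{y-e_1}{Uy}$, and
\eqref{e:stair} follows from \eqref{e:up} and \eqref{e:low}.
\end{proof}

The next lemma shows that a monotone operator is nearly additive at
points $z$ for which $\pair{z}{Vz}$ is small.

\begin{lemma}
\label{l:add}
Let $\ZZ$ be a real Banach space, let $V\in\MM(\ZZ)$, let
$\eta\geq 0$, let $t>0$, and set $\rho(t)=\sup_{v\in B_t}\|Vv\|$.
Suppose that $z_1+z_2+z_3=0$ and that $\pair{z_i}{Vz_i}\leq\eta$ for
$i\in\{1,2,3\}$. Then
\begin{equation}
\|Vz_1+Vz_2+Vz_3\|\leq 3\bigl(\rho(t)+\eta/t\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $v\in B_t$. Expanding $\pair{z_i-v}{Vz_i-Vv}\geq 0$ yields
\begin{equation}
\pair{v}{Vz_i}\leq\eta-\pair{z_i}{Vv}+t\rho(t).
\end{equation}
When we sum over $i$, the terms $\pair{z_i}{Vv}$ cancel. It remains to
take the supremum over $v\in B_t$ and to divide by $t$.
\end{proof}

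\begin{proposition}
\label{p:tail}
Let $\ZZ$ be a real Banach space, let $V\in\MM(\ZZ)$ be such that
$V0=0$, and let $S\colon c_0\to\ZZ$ be linear and bounded. For
$n\geq 1$, let $Q_n$ be the set of finitely supported $y\in c_0$ such
that $\|y\|_\infty\leq 1$ and $y_k=0$ for $k<n$, and set
$\eta_n=\sup_{y\in Q_n}\pair{Sy}{V(Sy)}$. Then the following hold:
\begin{enumerate}
\item
\label{p:ti}
$\eta_n\to 0$.
\item
\label{p:tii}
Every subsequence of $(V(Se_n))_{n\geq 1}$ has a further subsequence
with bounded subsums.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $s=\|S\|$.

\ref{p:ti}: The sequence $(\eta_n)_{n\geq 1}$ is decreasing and lies
in $[0,+\infty[$. Suppose that its limit exceeds some $\alpha>0$. We
can then select inductively disjointly supported vectors
$(y^k)_{k\geq 1}$ in $Q_1$ such that $\pair{Sy^k}{V(Sy^k)}>\alpha$.
Given $q$, $N$, and $m$ as in Lemma~\ref{l:stair}, define
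\begin{equation}
R\colon\ell_m^\infty\to\ZZ\colon\xi\mapsto\sum_{k=1}^m\xi_kSy^k
\quad\text{and}\quad U=R^*\circ V\circ R.
\end{equation}
The supports being disjoint, $\|R\|\leq s$. Hence $U$ is monotone and
satisfies \eqref{e:hyp} with $\beta=s\sup_{z\in B_{2s}}\|Vz\|$ and
$\delta=s\,\omega_{V,2s}(2s/q)$. Since
$\pair{e_k}{Ue_k}=\pair{Sy^k}{V(Sy^k)}$, Lemma~\ref{l:stair} yields
\begin{equation}
\alpha\leq 4s\,\omega_{V,2s}(2s/q)+6\beta/N.
\end{equation}
Letting $q\to+\infty$ and $N\to+\infty$ produces a contradiction.

\ref{p:tii}: With $\rho$ as in Lemma~\ref{l:add}, set
$\theta_n=\inf_{t>0}(\rho(t)+\eta_n/t)$. Since $V$ is continuous and
$V0=0$, $\rho(t)\to 0$ as $t\downarrow 0$, and \ref{p:ti} implies that
$\theta_n\to 0$. Let $y$ and $y'$ be disjointly supported vectors in
$Q_n$, so that $\pm(y+y')\in Q_n$, and set $z=S(y+y')$. Applying
Lemma~\ref{l:add} to the triples $(Sy,Sy',-z)$ and $(z,-z,0)$ and
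subtracting, we obtain
\begin{equation}
\label{e:add}
\|V(Sy+Sy')-V(Sy)-V(Sy')\|\leq 6\theta_n.
\end{equation}
From the given subsequence, extract indices $n_1<n_2<\cdots$ such that
$\sum_k\theta_{n_k}\leq 1$, and let $F$ be a finite set of strictly
positive integers. We split off the terms of $\sum_{k\in F}e_{n_k}$
one at a time, in increasing order of $k$, and use \eqref{e:add} with
$n=n_k$ at each step. This gives
\begin{equation}
\Bigl\|\sum_{k\in F}V(Se_{n_k})\Bigr\|
\leq\Bigl\|V\Bigl(S\sum_{k\in F}e_{n_k}\Bigr)\Bigr\|
+6\sum_{k\in F}\theta_{n_k}\leq\rho(s)+6,
\end{equation}
a bound which does not depend on $F$.
\end{proof}

\section{Weak compactness of uniformly continuous monotone operators}
\label{sec:4}

The copies of $c_0$ which test the \Vs\ sets of $\XX^*$ lie in
$\XX^{**}$. We therefore start by extending $W$ to the bidual.

\begin{lemma}
\label{l:ext}
Let $W\in\MM(\XX)$. Then there exists $V\in\MM(\XX^{**})$ such that
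\begin{equation}
\label{e:ext}
(\forall x\in\XX)(\forall v\in\XX^{**})\quad\pair{v}{Vx}=\pair{Wx}{v}.
\end{equation}
\end{lemma}
\begin{proof}
Order by inclusion the pairs $i=(E,F)$ of finite-dimensional subspaces
of $\XX^{**}$ and $\XX^*$, and let $\mathcal{U}$ be an ultrafilter
which contains the tails of this directed set. Let $T_i$ be given by
Lemma~\ref{l:facts}\ref{l:fiv} and set $T_iz=0$ for $z\notin E$.
Since $W$ is bounded on bounded sets, we can define
\begin{equation}
(\forall z\in\XX^{**})(\forall v\in\XX^{**})\quad
\pair{v}{Vz}=\lim_{\mathcal{U}}\,\pair{T_iv}{W(T_iz)}.
\end{equation}
On each finite-dimensional subspace of $\XX^{**}$, $T_i$ is eventually
linear with norm at most $2$. It follows that $Vz\in\XX^{***}$, that
$V$ is monotone, and that $\omega_{V,r}(t)\leq 2\omega_{W,2r}(2t)$.
Finally, given $x\in\XX$ and $v\in\XX^{**}$, we eventually have
$\{x,v\}\subset E$ and $Wx\in F$, whence
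$\pair{T_iv}{W(T_ix)}=\pair{Wx}{v}$.
\end{proof}

Here is the central result of the paper.

\begin{theorem}
\label{t:wc}
Let $W\in\MM(\XX)$ and let $r>0$. Then the following hold:
\begin{enumerate}
\item
\label{t:wci}
Suppose that $\XX$ contains no complemented copy of $\ell^1$. Then
$W(B_r)$ is a \Vs\ set.
\item
\label{t:wcii}
Suppose that $\XX^*$ has property \Vs. Then $W(B_r)$ is relatively
weakly compact.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:wci}: Translates of \Vs\ sets are \Vs\ sets because
$e_n\rightharpoonup 0$ in $c_0$. We may therefore assume that $W0=0$.
Let $V$ be as in Lemma~\ref{l:ext}, so that $V0=0$. Let
$S\colon c_0\to\XX^{**}$ be linear and bounded, and let $g_n\in\XX^*$
be the restriction of $V(Se_n)\in\XX^{***}$ to $\XX$. By
Proposition~\ref{p:tail}\ref{p:tii}, every subsequence of
$(g_n)_{n\geq 1}$ has a further subsequence with bounded subsums, and
the latter converges strongly to $0$ by items \ref{l:fi} and
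\ref{l:fii} in Lemma~\ref{l:facts}. Thus, $\|g_n\|\to 0$.

Set $\kappa=\sup_{x\in B_r}\pair{x}{Wx}<+\infty$, where $B_r$ is the
ball of $\XX$, and let $x\in B_r$. Expanding
$\pair{Se_n-x}{V(Se_n)-Vx}\geq 0$ and using \eqref{e:ext}, we get
\begin{equation}
\pair{Wx}{Se_n}\leq\pair{Se_n}{V(Se_n)}-\pair{x}{g_n}+\pair{x}{Wx}
\leq\eta_n+r\|g_n\|+\kappa.
\end{equation}
Proposition~\ref{p:tail}\ref{p:ti} now gives
\begin{equation}
\label{e:kappa}
\limsup_{n\to+\infty}\,\sup_{x\in B_r}\pair{Wx}{Se_n}\leq\kappa.
\end{equation}
The constant $\kappa$ does not depend on $S$. We can thus apply
\eqref{e:kappa} to $\lambda S$ and $-\lambda S$, where $\lambda>0$, to
obtain
$\limsup_n\sup_{x\in B_r}|\pair{Wx}{Se_n}|\leq\kappa/\lambda$. The
claim follows by letting $\lambda\to+\infty$.

\ref{t:wcii}: By items \ref{l:fii} and \ref{l:fiii} in
Lemma~\ref{l:facts}, $\XX$ contains no complemented copy of $\ell^1$,
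and \ref{t:wci} applies.
\end{proof}

Weak compactness in turn improves the continuity of $W$. On $C(K)$,
the entire operator is governed by one measure.

\begin{proposition}
\label{p:control}
Let $K$ be a nonempty compact Hausdorff space and let
$W\in\MM(C(K))$. Then there exists a Radon probability measure $\mu$
on $K$ such that the following hold:
\begin{enumerate}
\item
\label{p:ci}
$W$ maps bounded sets to uniformly integrable subsets of
$L^1(\mu)\subset C(K)^*$.
\item
\label{p:cii}
On every bounded subset of $C(K)$, $W$ is uniformly continuous with
respect to the seminorm $\|\cdot\|_{L^1(\mu)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:ci}: By Theorem~\ref{t:wc}\ref{t:wcii} and \cite{BDS}, for
every integer $n\geq 1$ there is a Radon probability measure $\mu_n$
such that $W(B_n)\subset L^1(\mu_n)$. Set $\mu=\sum_n2^{-n}\mu_n$.
Each $W(B_n)$ is relatively weakly compact in the closed subspace
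$L^1(\mu)$, hence uniformly integrable by the Dunford--Pettis theorem.

\ref{p:cii}: Let $r>0$ and set
$p(h)=\sup_{f\in W(B_{r+1})}|\pair{h}{f}|$. Let $x$ and $y$ be in
$B_r$, let $0<t\leq 1$, and let $v\in B_t$. The inequality
$\pair{y-x-v}{Wy-W(x+v)}\geq 0$ gives
$\pair{v}{Wy-W(x+v)}\leq 2p(y-x)$. Taking the supremum over $v$, we
obtain
\begin{equation}
\|Wy-Wx\|\leq\omega_{W,r+1}(t)+2p(y-x)/t.
\end{equation}
In addition, for every $\lambda>0$,
\begin{equation}
p(y-x)\leq\lambda\|y-x\|_{L^1(\mu)}
+2r\sup_{f\in W(B_{r+1})}\int_{\{|f|>\lambda\}}|f|\,d\mu.
\end{equation}
We conclude by choosing $t$ small and then, using \ref{p:ci},
$\lambda$ large.
\end{proof}

The passage to the limit $\lambda\to+\infty$ in the proof of
Theorem~\ref{t:wc} uses monotonicity on the whole space. This cannot
be avoided.

\begin{example}
\label{ex:local}
Let $\XX=c_0\times\ell^2$, whose dual has property \Vs, and set
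\begin{equation}
W\colon\XX\to\ell^1\times\ell^2\colon(x,y)\mapsto
\bigl((-y_n^2)_{n\geq 1},(2(1+x_n)y_n)_{n\geq 1}\bigr).
\end{equation}
Then $W$ is Lipschitzian on bounded sets. The symmetric part of its
Jacobian in the variables $(x_n,y_n)$ is diagonal with entries $0$ and
$2(1+x_n)$. Hence $W$ is monotone on
$\{(x,y)\mid\|x\|_\infty\leq 1\}$. However, for every $t>0$, the
sequence $W(0,te_n)=(-t^2e_n,2te_n)$ has no weakly convergent
subsequence.
\end{example}

\begin{remark}
Let us connect these results with earlier work.
\begin{enumerate}
\item
By Schur's theorem, Theorem~\ref{t:wc} says that every $W\in\MM(c_0)$
maps bounded sets to relatively compact sets. H\'ajek \cite{Haj}
reached this conclusion for uniformly continuous derivatives of
real-valued functions on $c_0$. Here, the existence of a potential is
replaced by monotonicity. The statement for derivatives does not
extend to all the spaces of Example~\ref{ex:V}, as the function
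$(x,y)\mapsto\sum_nx_ny_n^2$ on $c_0\times\ell^2$ shows.
\item
Permutation symmetry and staircase vectors, which drive
Lemma~\ref{l:stair}, have also been used to obstruct uniformly
continuous maps between the spheres of $\ell_m^\infty$ and $\ell_m^1$;
see \cite{BGL}.
\end{enumerate}
\end{remark}

\section{Lower bounds on the Haraux function based on weak
compactness}
\label{sec:5}

We shall use the sum theorem for operators of type (NI)
\cite{MS,VZ}: if $A$ and $B$ are maximally monotone and of type (NI),
and if $\dom B=\XX$, then $A+B$ is maximally monotone and of type
(NI).

\begin{theorem}
\label{t:bound}
Suppose that $\XX^*$ has property \Vs, let $W\in\MM(\XX)$, let
$x\in\XX$, let $u^*\in\XX^*$, and let $\gamma>0$. Then the following
hold:
\begin{enumerate}
\item
\label{t:bi}
$W$ is of type (NI).
\item
\label{t:bii}
$H_W(x,u^*)\geq d^2_{\gra W,\gamma}(x,u^*)/2$.
\item
\label{t:biii}
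Let $A\colon\XX\to 2^{\XX^*}$ be maximally monotone and of type (NI),
for instance the subdifferential of a proper lower semicontinuous
convex function. Then
\begin{equation}
H_{A+W}(x,u^*)\geq\frac12\,d^2_{\gra(A+W),\gamma}(x,u^*).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:bi}: Let $v^*\in\XX^*$, let $x^{**}\in\XX^{**}$, let
$r>\|x^{**}\|$, and let $\varepsilon>0$. By Goldstine's theorem,
$x^{**}$ is in the weak$^*$ closure of the ball $B_r$ of $\XX$. By
Theorem~\ref{t:wc}\ref{t:wcii}, $D=W(B_r)-v^*$ is relatively weakly
compact. Lemma~\ref{l:mackey} provides $y\in B_r$ such that
$\pair{x^*}{y-x^{**}}\leq\varepsilon$ for every $x^*\in D$. The choice
$x^*=Wy-v^*$ establishes \eqref{e:NI}.

\ref{t:bii}: Combine \ref{t:bi} and Proposition~\ref{p:yang}.

\ref{t:biii}: Combine \ref{t:bi}, the sum theorem, and
Proposition~\ref{p:yang}.
\end{proof}

\begin{remark}
The passage from compactness to type (NI) has precedents in
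Proposition~\ref{p:BB}\ref{p:BBi} and in a result of Zagrodny on
maximally monotone operators with relatively compact range (see
\cite[Section~5]{Sva}). The novelty in Theorem~\ref{t:bound} is that
no compactness is assumed.
\end{remark}

\section{Counterexamples based on running maxima}
\label{sec:6}

To show that the hypotheses of Theorem~\ref{t:bound} are needed, we
use the increments of the running maximum. This is a one-sided version
of the play operator of hysteresis theory, and the proof of
monotonicity below is the usual energy argument for that operator
\cite{BrS}.

\begin{lemma}
\label{l:P}
For $\xi\in c_0$, set $p_0(\xi)=-1$ and
$p_n(\xi)=\max\{-1,\xi_1,\ldots,\xi_n\}$, and define
$P\xi=(p_n(\xi)-p_{n-1}(\xi))_{n\geq 1}$. Then the following hold:
\begin{enumerate}
\item
\label{l:Pi}
For every $\xi\in c_0$, the entries of $P\xi$ are nonnegative,
$1\leq\|P\xi\|_1\leq 1+\|\xi\|_\infty$, and
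$\pair{\xi}{P\xi}\geq-1/2$.
\item
\label{l:Pii}
$P\colon c_0\to\ell^1$ is monotone and continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\xi$ and $\zeta$ in $c_0$ and $n\geq 1$, we have
\begin{equation}
\label{e:compl}
\xi_n\leq p_n(\xi),\quad\bigl(\xi_n-p_n(\xi)\bigr)(P\xi)_n=0,
\quad\text{and}\quad
|p_n(\xi)-p_n(\zeta)|\leq\|\xi-\zeta\|_\infty.
\end{equation}
We also use the inequality $a(a-b)\geq(a^2-b^2)/2$ in $\RR$.

\ref{l:Pi}: The sequence $(p_n(\xi))_{n\geq 0}$ increases from $-1$ to
$\sup_n\xi_n\in[0,\|\xi\|_\infty]$, which gives the first two claims.
By \eqref{e:compl},
$\xi_n(P\xi)_n=p_n(\xi)(P\xi)_n\geq(p_n(\xi)^2-p_{n-1}(\xi)^2)/2$,
and summation gives the third.

\ref{l:Pii}: Set $d_n=p_n(\xi)-p_n(\zeta)$. By \eqref{e:compl},
\begin{equation}
(\xi_n-\zeta_n-d_n)(d_n-d_{n-1})
=\bigl(p_n(\xi)-\xi_n\bigr)(P\zeta)_n
+\bigl(p_n(\zeta)-\zeta_n\bigr)(P\xi)_n\geq 0.
\end{equation}
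Hence $(\xi_n-\zeta_n)(d_n-d_{n-1})\geq(d_n^2-d_{n-1}^2)/2$. Since
$d_0=0$, summation yields $\pair{\xi-\zeta}{P\xi-P\zeta}\geq 0$. Next,
let $\varepsilon>0$ and take $k\geq 1$ such that
$|\xi_n|\leq\varepsilon$ for $n\geq k$. If
$\|\zeta-\xi\|_\infty\leq\varepsilon$, then
$p_k(\zeta)\geq-2\varepsilon$ and $\sup_{n>k}\zeta_n\leq 2\varepsilon$,
so that $\sum_{n>k}(P\zeta)_n\leq 4\varepsilon$. The same bound holds
for $\xi$. Thus,
$\|P\zeta-P\xi\|_1\leq 2k\|\zeta-\xi\|_\infty+8\varepsilon$, and $P$
is continuous at $\xi$.
\end{proof}

We shall transplant $P$ to $\XX$ by means of a sequence of
functionals. The result is uniformly continuous on bounded sets under
the following condition, a uniform form of the one that defines the
alternate Banach--Saks property.

\begin{definition}
A bounded sequence $(f_n)_{n\geq 1}$ in $\XX^*$ is \emph{tame} if
\begin{equation}
\sigma_k=\sup_{a_1<b_1<\cdots<a_k<b_k}\;
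\frac1k\Bigl\|\sum_{j=1}^k(f_{a_j}-f_{b_j})\Bigr\|\to 0
\quad\text{as}\quad k\to+\infty.
\end{equation}
\end{definition}

\begin{lemma}
\label{l:tame}
Let $(f_n)_{n\geq 1}$ be tame and let $\varepsilon>0$. Then there is
an integer $N$ such that, for every $h\in B_1\subset\XX$, the indices
can be partitioned into at most $N$ intervals, on each of which
$\pair{h}{f_n}$ stays within $\varepsilon$ of its first value. In
particular, $(f_n)_{n\geq 1}$ converges weak$^*$.
\end{lemma}
\begin{proof}
Take $k$ such that $\sigma_k\leq\varepsilon$ and set $N=4k$. Set
$n_1=1$ and, as long as this is possible, let $n_{j+1}$ be the least
$n>n_j$ such that $|\pair{h}{f_n-f_{n_j}}|>\varepsilon$. If $n_{4k}$
were defined, $k$ of the $2k$ numbers
$\pair{h}{f_{n_{2j-1}}-f_{n_{2j}}}$ would share a sign, which would
force $\sigma_k>\varepsilon$. This proves the first claim. Since the
last interval is infinite and $\varepsilon$ is arbitrary,
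$(\pair{h}{f_n})_{n\geq 1}$ is a Cauchy sequence.
\end{proof}

\begin{theorem}
\label{t:fail}
Let $(f_n)_{n\geq 1}$ be a sequence in $\XX^*$ which converges
weak$^*$ but not weakly, and let $\alpha>0$. Then there exists a
monotone operator $W\colon\XX\to\XX^*$ for which the following hold:
\begin{enumerate}
\item
\label{t:fi}
$W$ is continuous and bounded on bounded sets.
\item
\label{t:fii}
$H_W(0,0)\leq\alpha$, whereas $d^2_{\gra W,\gamma}(0,0)\geq\gamma$ for
every $\gamma>0$.
\item
\label{t:fiii}
If $(f_n)_{n\geq 1}$ is tame, then $W\in\MM(\XX)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Subtracting the weak$^*$ limit and passing to a subsequence, which
preserves tameness, we may assume that $f_n\to 0$ weak$^*$ and that,
for some $x^{**}\in\XX^{**}$, $\pair{f_n}{x^{**}}\geq 1$ for every
$n$. The operator
$L\colon\XX\to c_0\colon x\mapsto(\pair{x}{f_n})_{n\geq 1}$ is linear
and bounded. Set $\beta=\|x^{**}\|$, $\lambda=\beta/(2\alpha)$,
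\begin{equation}
W_0=L^*\circ P\circ L\colon x\mapsto\sum_{n\geq 1}(P(Lx))_nf_n,
\quad\text{and}\quad W\colon x\mapsto\beta W_0(\lambda x).
\end{equation}
Monotonicity and \ref{t:fi} follow from Lemma~\ref{l:P}.

\ref{t:fii}: Let $y\in\XX$. Lemma~\ref{l:P}\ref{l:Pi} gives
$\pair{y}{W_0y}\geq-1/2$ and
$\beta\|W_0y\|\geq\pair{W_0y}{x^{**}}\geq\|P(Ly)\|_1\geq 1$. Applying
this to $\lambda y$, we get $-\pair{y}{Wy}\leq\beta/(2\lambda)=\alpha$
and $\|Wy\|\geq 1$. Now use \eqref{e:H} and \eqref{e:d}.

\ref{t:fiii}: Let $x$ and $y$ be in $B_r$, let $h\in B_1$, and set
$d_n=p_n(Lx)-p_n(Ly)$. By \eqref{e:compl} and
Lemma~\ref{l:P}\ref{l:Pi},
\begin{equation}
\sup_n|d_n|\leq\|L\|\,\|x-y\|\quad\text{and}\quad
\sum_n|d_n-d_{n-1}|\leq 2(1+r\|L\|).
\end{equation}
Let $\varepsilon>0$ and let $N$ be as in Lemma~\ref{l:tame}. In the
sum $\pair{h}{W_0x-W_0y}=\sum_n\pair{h}{f_n}(d_n-d_{n-1})$, replace
$\pair{h}{f_n}$ on each interval of the partition by its first value,
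whose modulus is at most $\|L\|$. The sum over each interval then
telescopes. Taking the supremum over $h$, we obtain
\begin{equation}
\|W_0x-W_0y\|\leq 2\varepsilon(1+r\|L\|)+2N\|L\|^2\|x-y\|.
\end{equation}
Therefore $W_0$, and hence $W$, is uniformly continuous on bounded
sets.
\end{proof}

If $\XX$ is separable and nonreflexive, the unit ball of $\XX^*$ is
weak$^*$ sequentially compact but not weakly sequentially compact.
Theorem~\ref{t:fail} then applies, and \eqref{e:bound} fails for a
continuous monotone operator, whatever strictly positive constant
replaces $1/2$. In particular, uniform continuity cannot be relaxed to
continuity in Theorem~\ref{t:bound} on $c_0$ or $C[0,1]$. We now turn
to spaces in which item \ref{t:fiii} applies.

\begin{example}
\label{ex:tame}
In each of the following cases, $\XX^*$ contains a tame sequence which
does not converge weakly:
\begin{enumerate}
\item
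\label{ex:ti}
$\XX$ contains a complemented copy of $\ell^1$.
\item
\label{ex:tii}
$\XX$ is nonreflexive and has nontrivial Rademacher type.
\item
\label{ex:tiii}
$\XX$ is the James space of the sequences $x\in c_0$ for which
$\|x\|=\sup(\sum_j|x_{n_{j+1}}-x_{n_j}|^2)^{1/2}$ is finite, the
supremum being over finite increasing families of indices.
\end{enumerate}
\end{example}
\begin{proof}
\ref{ex:ti}: By Lemma~\ref{l:facts}\ref{l:fii}, $\XX^*$ contains a
copy of $c_0$. In $c_0$, the sequence $f_n=e_1+\cdots+e_n$ does not
converge weakly, and $\sigma_k=1/k$.

\ref{ex:tii}: The space $\XX^*$ has some type $s>1$
\cite[Chapter~13]{DJT}, and it contains a bounded sequence $(f_n)$
without weakly convergent subsequences. By the results of Brunel and
Sucheston \cite{BS74,BS75}, we can pass to a subsequence for which the
limit of $\|\sum_{i=1}^l\lambda_if_{n_i}\|$, taken over
$n_1<\cdots<n_l$ as $n_1\to+\infty$, exists and defines a norm
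$\nu(\sum_{i=1}^l\lambda_ie_i)$ in which $(e_{2j-1}-e_{2j})_{j\geq 1}$
is unconditional. The norm $\nu$ inherits type $s$. Hence
$\nu(\sum_{j=1}^l(e_{2j-1}-e_{2j}))=O(l^{1/s})$. Given
$\varepsilon>0$, we can thus find $l$ and $n_0$ such that
$\|\sum_{j=1}^l(f_{a_j}-f_{b_j})\|\leq\varepsilon l$ whenever
$n_0\leq a_1<b_1<\cdots<a_l<b_l$. After discarding at most $n_0+l$
terms, a sum of $k$ differences splits into blocks of this form.
Consequently, $\limsup_k\sigma_k\leq\varepsilon$.

\ref{ex:tiii}: The coordinate functionals $f_n$ have norm at most $1$
and tend to $0$ weak$^*$. By the Cauchy--Schwarz inequality,
$\sigma_k\leq 1/\sqrt{k}$. If $x^{**}$ is a weak$^*$ cluster point of
the unit vectors $e_1+\cdots+e_m$, then $\pair{f_n}{x^{**}}=1$ for
every $n$.
\end{proof}

The necessary and the sufficient conditions meet in two broad classes
of spaces.

\begin{theorem}
\label{t:char}
Consider the following statements:
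\begin{enumerate}[label={\normalfont[\alph*]}]
\item
\label{c:a}
$\XX^*$ has property \Vs.
\item
\label{c:b}
Every $W\in\MM(\XX)$ maps bounded sets to relatively weakly compact
sets.
\item
\label{c:c}
Every $W\in\MM(\XX)$ is of type (NI).
\item
\label{c:d}
Every $W\in\MM(\XX)$ satisfies $H_W\geq d^2_{\gra W,\gamma}/2$ for all
$\gamma>0$.
\item
\label{c:e}
For every $W\in\MM(\XX)$, there exists $c>0$ such that
$H_W\geq c\,d^2_{\gra W,\gamma}$ for all $\gamma>0$.
\item
\label{c:f}
Every tame sequence in $\XX^*$ converges weakly.
\end{enumerate}
Then the following hold:
\begin{enumerate}
\item
\label{t:chi}
\ref{c:a}$\Rightarrow$\ref{c:b}$\Rightarrow$\ref{c:c}%
$\Rightarrow$\ref{c:d}$\Rightarrow$\ref{c:e}$\Rightarrow$\ref{c:f}.
\item
\label{t:chii}
Suppose that $\XX$ is a Banach lattice. Then each of
\ref{c:a}--\ref{c:f} holds if and only if $\XX$ contains no
complemented copy of $\ell^1$.
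\item
\label{t:chiii}
Suppose that $\XX$ has nontrivial type. Then each of
\ref{c:a}--\ref{c:f} holds if and only if $\XX$ is reflexive.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:chi}: The first implication is Theorem~\ref{t:wc}\ref{t:wcii}.
The second is the proof of Theorem~\ref{t:bound}\ref{t:bi}, which uses
only \ref{c:b}. The third is Proposition~\ref{p:yang}, and the fourth
is clear. If \ref{c:f} fails, Lemma~\ref{l:tame} and
Theorem~\ref{t:fail} furnish $W\in\MM(\XX)$ such that $H_W(0,0)\leq 1$
and $d^2_{\gra W,\gamma}(0,0)\geq\gamma$ for every $\gamma>0$, so that
\ref{c:e} fails.

\ref{t:chii}: Use \ref{t:chi}, Example~\ref{ex:V}\ref{ex:Viv}, and
Example~\ref{ex:tame}\ref{ex:ti}.

\ref{t:chiii}: Reflexivity implies \ref{c:a}, and \ref{c:f} implies
reflexivity by Example~\ref{ex:tame}\ref{ex:tii}.
\end{proof}

\begin{remark}
\label{r:james}
Let $\XX$ be the James space. It has a basis and its dual has cotype
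$2$ \cite{Pis88}. Hence every bounded linear operator from $\XX$ to
$\XX^*$ factors through a Hilbert space \cite{Pis80}, and is therefore
weakly compact. By Propositions~\ref{p:BB}\ref{p:BBi} and
\ref{p:yang}, all the bounded linear monotone operators on $\XX$
satisfy \eqref{e:bound}. Nevertheless, \ref{c:e} fails by
Example~\ref{ex:tame}\ref{ex:tiii}. Thus, in Theorem~\ref{t:bound},
property \Vs\ cannot be replaced by the weak compactness of all
bounded linear operators from $\XX$ to $\XX^*$.
\end{remark}

\section{Applications to monotone inclusions and minimax problems}
\label{sec:7}

In \cite[Section~7]{CM}, the function
$\vartheta\colon x\mapsto H_A(x,-Wx)$ is proposed as a penalty for the
inclusion $0\in Ax+Wx$ in reflexive spaces. Our results show that it
certifies approximate solutions on all the spaces of
Example~\ref{ex:V}, with constants which do not involve the modulus of
continuity of $W$.

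\begin{proposition}
\label{p:incl}
Suppose that $\XX^*$ has property \Vs, let $W\in\MM(\XX)$, let
$A\colon\XX\to 2^{\XX^*}$ be maximally monotone and of type (NI), let
$x\in\XX$, let $\varepsilon>0$, and let $\gamma>0$. Suppose that
$H_A(x,-Wx)<\varepsilon$. Then there exist $y\in\XX$ and
$y^*\in Ay+Wy$ such that
\begin{equation}
\|x-y\|^2/\gamma+\gamma\|y^*\|^2<2\varepsilon.
\end{equation}
\end{proposition}
\begin{proof}
For $(z,z^*)\in\gra A$, the monotonicity of $W$ gives
$\pair{x-z}{z^*+Wz}\leq\pair{x-z}{z^*+Wx}$. Hence
$H_{A+W}(x,0)\leq H_A(x,-Wx)<\varepsilon$, and we invoke
Theorem~\ref{t:bound}\ref{t:biii}.
\end{proof}

Next, we obtain an approximate Hartman--Stampacchia theorem in which
the constraint set need not be compact in any sense.

\begin{proposition}
\label{p:vi}
Suppose that $\XX^*$ has property \Vs, let $W\in\MM(\XX)$, let $C$ be
a nonempty bounded convex subset of $\XX$, and let $\varepsilon>0$.
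Then
\begin{equation}
\label{e:vi}
(\exists\,x\in C)(\forall y\in C)\quad\pair{x-y}{Wx}\leq\varepsilon.
\end{equation}
\end{proposition}
\begin{proof}
Take $r>0$ such that $C\subset B_r$. For every nonempty finite set
$F\subset C$, the finite-dimensional theorem of \cite{HS} provides
$x_F\in\conv F$ such that $\pair{y-x_F}{Wx_F}\geq 0$ for $y\in F$. By
monotonicity, $\pair{y-x_F}{Wy}\geq 0$ for $y\in F$. A weak$^*$
cluster point $x^{**}$ of the net $(x_F)$ therefore satisfies
$\pair{Wy}{y-x^{**}}\geq 0$ for every $y\in C$. Now let $0<t\leq 1$.
By Theorem~\ref{t:wc}\ref{t:wcii} and Lemma~\ref{l:mackey} with
$D=W(C)$, there exists $x\in C$ such that $\pair{x-y}{Wy}\leq t^2$ for
every $y\in C$. Replacing $y$ by $x+t(y-x)$, we get
\begin{equation}
(\forall y\in C)\quad\pair{x-y}{Wx}\leq t+2r\,\omega_{W,r}(2rt),
\end{equation}
and it suffices to take $t$ small.
\end{proof}

Some hypothesis on $\XX$ is indispensable here. On $\ell^1$, the skew
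operator of Gossez \cite{Gos72}, given by
$(Gx)_n=\sum_{k>n}x_k-\sum_{k<n}x_k$, satisfies
$\pair{x-e_n}{Gx}\to 1$ for every probability vector $x$. Hence
\eqref{e:vi} fails on the simplex when $\varepsilon<1$.

\begin{proposition}
\label{p:minimax}
Let $\XX$ and $\YY$ be real Banach spaces whose duals have property
\Vs, and let $C\subset\XX$ and $D\subset\YY$ be nonempty, bounded, and
convex. Let $\Phi\colon\XX\times\YY\to\RR$ be convex in its first
variable, concave in its second, and Fr\'echet differentiable with a
derivative which is uniformly continuous on bounded sets. Then
\begin{equation}
\inf_{x\in C}\,\sup_{y\in D}\Phi(x,y)
=\sup_{y\in D}\,\inf_{x\in C}\Phi(x,y).
\end{equation}
\end{proposition}
\begin{proof}
Bounded linear images of \Vs\ sets are \Vs\ sets. Applying this to the
two projections shows that $\XX^*\times\YY^*$ has property \Vs. Set
$W=(\nabla_1\Phi,-\nabla_2\Phi)$. The gradient inequalities give, for
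all $(x,y)$ and $(x',y')$ in $\XX\times\YY$,
\begin{equation}
\label{e:sad}
\Phi(x,y')-\Phi(x',y)\leq\pair{(x,y)-(x',y')}{W(x,y)}.
\end{equation}
Exchanging the two points and adding, we see that $W$ is monotone, so
that $W\in\MM(\XX\times\YY)$. Let $\varepsilon>0$. By
Proposition~\ref{p:vi} and \eqref{e:sad}, there exists
$(x,y)\in C\times D$ such that
$\sup_{y'\in D}\Phi(x,y')\leq\inf_{x'\in C}\Phi(x',y)+\varepsilon$.
This proves the nontrivial inequality.
\end{proof}

\section{Conclusions and future directions}
\label{sec:8}

When the dual has property \Vs, an everywhere defined monotone
operator which is uniformly continuous on bounded sets is weakly
compact on bounded sets, and its Haraux function obeys the same lower
bound as in reflexive spaces. For Banach lattices and for spaces of
nontrivial type, this hypothesis on the dual is also necessary. Three
questions are not settled by our arguments.
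\begin{itemize}
\item
For general Banach spaces, Theorem~\ref{t:char} places the validity of
\eqref{e:bound} on $\MM(\XX)$ between conditions \ref{c:a} and
\ref{c:f}. We do not have an exact characterization.
\item
The operator behind Remark~\ref{r:james} is only shown to be uniformly
continuous on bounded sets. If all bounded linear monotone operators
on $\XX$ are of type (NI), is the same true of all Lipschitzian
monotone operators from $\XX$ to $\XX^*$?
\item
Theorem~\ref{t:fail} gives nothing on Grothendieck spaces, in whose
duals weak$^*$ convergent sequences converge weakly. Is every
continuous monotone operator from $\ell^\infty$ to its dual of type
(NI)?
\end{itemize}

\end{document}
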